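\documentclass[11pt,reqno,a4paper]{amsart}

\usepackage{amsfonts, amsmath, amsthm, amssymb}
\usepackage[english]{babel}
\usepackage{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ii}{\mathrm{i}}

\title[Asymptotic normality after a group sequential trial]{Necessary and sufficient conditions for asymptotic normality after a group sequential trial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Berckmoes, Ivanova and Molenberghs gave sufficient conditions for asymptotic normality of the sample mean after a group sequential trial with normal outcomes. We determine exactly which stopping rules in their model give asymptotic normality, both weakly and in total variation. The criterion for weak convergence does not depend on the number or the timing of the interim analyses. Both criteria hold for all outcomes with finite variance and a density. For normal outcomes and nonrandomized rules, we also find the exact rate of convergence and its constant.
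\end{abstract}

\maketitle

\section{Introduction}\label{sec:Intro}

The following objects are fixed in all that follows:
\begin{itemize}
\item[-] i.i.d.\ outcomes $X_1,X_2,\ldots$, not necessarily normal, with mean $\mu$, variance $\sigma^2\in\left]0,\infty\right[$ and partial sums $K_m=X_1+\cdots+X_m$,
\item[-] integers $L\ge1$ and $0<k_1<\cdots<k_{L+1}$,
\item[-] a Borel map $\psi:\R\to[0,1]$ and a shape parameter $\gamma\ge0$,
\item[-] a standard normal variable $\xi$, with density $\phi$ and cdf $\Phi$.
\end{itemize}
For $n\ge1$, the sample size $N_n$ takes values in $\{k_1n,\ldots,k_{L+1}n\}$ and satisfies
\begin{equation}\label{eq:Rule}
\PP[N_n=k_in\mid X_1,X_2,\ldots]=\psi\left(\frac{K_{k_in}}{(k_in)^\gamma}\right)\prod_{j<i}(1-\psi)\left(\frac{K_{k_jn}}{(k_jn)^\gamma}\right),\qquad 1\le i\le L.
\end{equation}
We study the sample mean $\widehat\mu_{N_n}=K_{N_n}/N_n$ through the statistic
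$$W_n=\frac{\sqrt{N_n}}{\sigma}\left(\widehat\mu_{N_n}-\mu\right),$$
on which naive confidence intervals for $\mu$ are based.

Thus a trial which reaches an interim analysis with $m$ outcomes ends there with probability $\psi(K_m/m^\gamma)$. The standard example is
\begin{equation}\label{eq:Threshold}
\psi(x)=1_{\{|x|\ge C\}},\qquad C>0,
\end{equation}
which gives the boundaries of Pocock \cite{P77} for $\gamma=1/2$ and those of O'Brien and Fleming \cite{OF79} for $\gamma=0$. Randomized rules are considered in \cite{MKA14}.

For normal outcomes, this is the model of Berckmoes, Ivanova and Molenberghs \cite{BIM20}. Their main theorem says that $W_n$ converges to $N(0,1)$ in total variation if
\begin{itemize}
\item[-] $\gamma>1$ and $\psi$ has a limit at $0$, or $\gamma=1$ and $\psi$ has a limit at $\mu$, or
\item[-] $\gamma<1$, $\mu\ne0$ and $\psi$ has limits at $\pm\infty$, or
\item[-] $1/2<\gamma<1$, $\mu=0$ and $\psi$ has a limit at $0$, or
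\item[-] $\gamma<1/2$, $\mu=0$ and $\psi$ has equal limits at $\pm\infty$.
\end{itemize}
They also give two examples with $L=1$ in which normality fails. Their proof rests on the density formulas of \cite{BIM18}. For one interim analysis and particular rules, upper bounds for the distance to normality are in \cite{BM16} and, without normal outcomes, in \cite{B16}.

In other models, the theorem of Anscombe \cite{A52} and the martingale results surveyed in \cite{BK24} give sufficient conditions for normality. Nonnormal limits after interim adaptations are derived in \cite{TF19} and \cite{NR25}. The papers \cite{AB23} and \cite{AB26} bound the error in the joint normal approximation of the estimators at all planned analyses. We know of no earlier necessary and sufficient condition for the rule (\ref{eq:Rule}).

To state such a condition, put, for integers $m\ge1$,
$$\Psi_m(z)=\psi\left(\mu m^{1-\gamma}+\sigma m^{\frac12-\gamma}z\right),\qquad p_m=\E[\Psi_m(\xi)],\qquad v_m=\operatorname{Var}[\Psi_m(\xi)].$$
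So $\Psi_m$ is the stopping probability as a function of the standardized sum. If $(\gamma,\mu)\ne(1/2,0)$, we call $\psi$ \emph{flat} when
\begin{equation}\label{eq:Flat}
\E[\xi\,\Psi_m(\xi)]\to0\quad\text{and}\quad\E[(\xi^2-1)\Psi_m(\xi)]\to0\qquad\text{as }m\to\infty.
\end{equation}
If $(\gamma,\mu)=(1/2,0)$, we call $\psi$ flat when it is constant almost everywhere. In place of normality of the outcomes we use Prokhorov's condition:
\begin{itemize}
\item[(P)] for some $m$, the law of $K_m$ has a nonzero absolutely continuous part.
\end{itemize}

Our main result, Theorem \ref{thm:Main}, shows that under (P),
$$W_n\text{ converges weakly to }N(0,1)\quad\Longleftrightarrow\quad\psi\text{ is flat}.$$
If $\psi$ has bounded variation, this holds without (P), and so covers binary outcomes too. The theorem also gives a necessary and sufficient condition for convergence in total variation. Under (P), this condition follows from $v_m\to0$, which holds in every case listed above. It is equivalent to $v_m\to0$ if $L\le2$ or if the rule is nonrandomized, but not in general.

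The difficult direction is necessity. Each interim analysis distorts the law of $W_n$, and the distortions may cancel. They can cancel exactly if unrelated maps are allowed at different analyses (Example \ref{exa:Cancel}). We have to show that this never happens to a limit of the rules (\ref{eq:Rule}).

Section \ref{sec:Prelim} reduces the problem to a Gaussian trial. Section \ref{sec:FunEq} studies the equation which expresses exact normality in that trial, and section \ref{sec:Main} deduces the main result. Examples follow in section \ref{sec:Ex}, exact rates in section \ref{sec:Rates}, and closing comments in section \ref{sec:Con}.

\section{Preliminaries}\label{sec:Prelim}

We write $d_{TV}(X,Y)$ for the supremum of $|\PP[X\in A]-\PP[Y\in A]|$ over Borel sets $A$, and $d_K(X,Y)$ for the supremum over half-lines. Weak convergence to $\xi$ is equivalent to convergence in $d_K$.

Functions which agree almost everywhere are identified. Let $\mathcal B$ be the set of Borel maps of $\R$ into $[0,1]$. For uniformly bounded functions, $f_j\rightharpoonup f$ means that $\int f_jh\to\int fh$ for all $h\in L^1(\R)$. With this weak-$*$ topology, $\mathcal B$ is compact and metrizable.

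For bounded $f$ and $0<\rho<1$, consider the Mehler operator
$$P_\rho f(z)=\E\left[f\left(\rho z+\sqrt{1-\rho^2}\,\xi\right)\right].$$
We use the following standard facts. We have $P_\rho P_{\rho'}=P_{\rho\rho'}$ and $P_\rho1=1$. The function $P_\rho f$ extends to an entire function, and for $f\in\mathcal B$ it is Lipschitz on $\R$ with constant $\rho/\sqrt{1-\rho^2}$. The operator $P_\rho$ is injective, because it multiplies the $l$th Hermite coefficient by $\rho^l$. Since $f*\phi=P_{1/\sqrt2}[f(\sqrt2\,\cdot)]$, it follows that $f$ is constant whenever $f*\phi$ is.

A \emph{rule} is a tuple $\g=(g_1,\ldots,g_L)\in\mathcal B^L$, always completed by $g_{L+1}=1$. Let $B$ be a standard Brownian motion, and let $U_1,\ldots,U_{L+1}$ be uniform on $]0,1[$, independent of each other and of $B$. Put
$$Z_i=B_{k_i}/\sqrt{k_i},\qquad T=\min\{i:U_i<g_i(Z_i)\},\qquad W(\g)=Z_T.$$
With $\rho_i=\sqrt{k_i/k_{i+1}}$, define
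\begin{equation}\label{eq:Q}
Q_1=1,\qquad Q_{i+1}=P_{\rho_i}\left[(1-g_i)Q_i\right],\qquad R_\g=\sum_{i=1}^{L+1}g_iQ_i.
\end{equation}
Each $Q_i$ is entire and maps $\R$ into $[0,1]$. The density formula below is a form of the recursion in \cite{AMR69}; see also \cite[section 3]{BIM18}.

\begin{lem}\label{lem:Density}
The variable $W(\g)$ has density $R_\g\phi$. If $\g^{(j)}\rightharpoonup\g$ componentwise, then $Q_i^{(j)}\to Q_i$ pointwise for each $i$, and $W(\g^{(j)})$ converges weakly to $W(\g)$.
\end{lem}

\begin{proof}
Suppose that $\PP[T\ge i\mid Z_i]=Q_i(Z_i)$, as is the case for $i=1$. Then $\PP[T=i\mid Z_i]=(g_iQ_i)(Z_i)$. For $i\le L$, the Markov property gives
$$\PP[T\ge i+1\mid Z_i,Z_{i+1}]=((1-g_i)Q_i)(Z_i).$$
As $\E[f(Z_i)\mid Z_{i+1}]=P_{\rho_i}f(Z_{i+1})$, we get $\PP[T\ge i+1\mid Z_{i+1}]=Q_{i+1}(Z_{i+1})$. The density follows by induction and summation over $i$.

If $Q_i^{(j)}\to Q_i$ pointwise, then $g_i^{(j)}Q_i^{(j)}\rightharpoonup g_iQ_i$ and $(1-g_i^{(j)})Q_i^{(j)}\rightharpoonup(1-g_i)Q_i$ by dominated convergence. The kernel of $P_{\rho_i}$ is integrable, so $Q_{i+1}^{(j)}\to Q_{i+1}$ pointwise. By induction, $R_{\g^{(j)}}\rightharpoonup R_\g$, which gives the weak convergence.
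\end{proof}

The rule which corresponds to (\ref{eq:Rule}) is
$$\g_n=(\Psi_{k_1n},\ldots,\Psi_{k_Ln}).$$

\begin{lem}\label{lem:Transfer}
For normal outcomes, $W_n$ and $W(\g_n)$ have the same law. Under (P), $d_{TV}(W_n,W(\g_n))\to0$. If $\psi$ has bounded variation on $\R$, then $d_K(W_n,W(\g_n))\to0$, whether or not (P) holds.
\end{lem}

\begin{proof}
Let $Z=(Z_1,\ldots,Z_{L+1})$, and let $Z^{(n)}$ have coordinates $(K_{k_in}-\mu k_in)/(\sigma\sqrt{k_in})$. By (\ref{eq:Rule}), replacing $Z$ by $Z^{(n)}$ in the definition of $W(\g_n)$ gives a variable with the law of $W_n$. Hence
$$d_{TV}(W_n,W(\g_n))\le d_{TV}(Z^{(n)},Z),$$
and the right side is zero for normal outcomes. Prokhorov's theorem \cite{P52} states that under (P), $(K_m-\mu m)/(\sigma\sqrt m)$ converges to $\xi$ in total variation. Applying it to the $L+1$ independent group sums gives $d_{TV}(Z^{(n)},Z)\to0$.

A map $\psi$ of bounded variation is a uniform limit of $[0,1]$-valued step functions with finitely many steps, where a step may be a single point. Changing $\psi$ by at most $\varepsilon$ changes the laws of $W_n$ and $W(\g_n)$ by at most $L\varepsilon$ in total variation, as one sees by keeping the same $U_i$. So assume that $\psi$ is a step function. Then $\PP[W_n\le x]-\PP[W(\g_n)\le x]$ is a linear combination of terms $\PP[Z^{(n)}\in I]-\PP[Z\in I]$, where each $I$ is a product of intervals. The number of terms and their coefficients do not depend on $n$ or $x$. The terms tend to $0$ uniformly in $I$, by the central limit theorem and the continuity of the cdf of $Z$.
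\end{proof}

The question is now which limits of the rules $\g_n$ give an exactly normal statistic.

\section{A fundamental equation}\label{sec:FunEq}

Call a rule $\g$ \emph{exact} if $W(\g)$ has law $N(0,1)$. By Lemma \ref{lem:Density}, this means that
\begin{equation}\label{eq:Fun}
\sum_{i=1}^Lg_iQ_i+Q_{L+1}=1\quad\text{a.e.}
\end{equation}
A rule with constant components is exact, since $T$ is then independent of $B$. Theorem \ref{thm:Rigid} gives three converses. Two lemmas prepare for the third. The first uses a spectral argument familiar from Wiener's Tauberian theory \cite[chapter 9]{R91}.

\begin{lem}\label{lem:Recur}
Let $g\in\mathcal B$, and let $a_1,\ldots,a_L$ be distinct positive numbers. Suppose that the rule $(g(\lambda a_i\,\cdot))_{i\le L}$ is exact for every $\lambda>0$. Then there are positive numbers $\varepsilon_j\to0$ such that $g(\varepsilon_j\,\cdot)\rightharpoonup g$.
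\end{lem}

\begin{proof}
Let $Q_i^\lambda$ be the functions (\ref{eq:Q}) for the rule with parameter $\lambda$. Evaluating (\ref{eq:Fun}) at $x/\lambda$ gives
$$\sum_{i=1}^Lg(a_ix)Q_i^\lambda(x/\lambda)+Q_{L+1}^\lambda(x/\lambda)=1\quad\text{for a.e. }x.$$
Let $\lambda\to\infty$ along a sequence on which each $Q_i^\lambda(0)$ has a limit $c_i$. The $Q_i^\lambda$ are Lipschitz uniformly in $\lambda$, so
\begin{equation}\label{eq:Linear}
\sum_{i=1}^Lc_ig(a_ix)=1-c_{L+1}\quad\text{for a.e. }x,\qquad\text{with }c_1=1.
\end{equation}

Put $G_\pm(u)=g(\pm e^u)$ and $\Gamma(\omega)=\sum_{i\le L}c_ie^{\ii\omega\log a_i}$. The entire function $\Gamma$ is not identically zero, because $c_1=1$ and the $a_i$ are distinct. Hence
$$\Lambda=\{0\}\cup\{\omega\in\R:\Gamma(\omega)=0\}$$
has finitely many points in each bounded interval. Take Fourier transforms of tempered distributions in (\ref{eq:Linear}), with $x=\pm e^u$. This shows that $\Gamma\widehat G_\pm$ is supported in $\{0\}$, so $\widehat G_\pm$ is supported in $\Lambda$. By Dirichlet's theorem on simultaneous approximation, we can choose $\tau_j\ge j$ with
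$$|e^{\ii\omega\tau_j}-1|\le1/j\qquad\text{for all }\omega\in\Lambda\cap[-j,j].$$

Let $\chi$ be a Schwartz function whose Fourier transform has compact support. The Fourier transform of $G_\pm*\chi$ is supported in a finite subset of $\Lambda$. So $G_\pm*\chi$ is a finite combination of the functions $e^{\ii\omega u}$, $\omega\in\Lambda$, with polynomial coefficients. Since it is bounded, these coefficients are constants. Therefore
$$(G_\pm*\chi)(-\tau_j)\to(G_\pm*\chi)(0).$$
Such $\chi$ are dense in $L^1(\R)$, whence $G_\pm(\cdot-\tau_j)\rightharpoonup G_\pm$. The substitutions $x=\pm e^u$ turn this into the assertion, with $\varepsilon_j=e^{-\tau_j}$.
\end{proof}

\begin{lem}\label{lem:Separate}
Let $g_1,\ldots,g_L\in\mathcal B$ satisfy $g_i(\varepsilon_j\,\cdot)\rightharpoonup g_i$ for a common sequence of positive numbers $\varepsilon_j\to0$. Put $\bar g_i=\E[g_i(\xi)]$. For entire functions $A_0,\ldots,A_L$,
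$$A_0+\sum_{i=1}^Lg_iA_i=0\text{ a.e. on }\R\qquad\text{implies}\qquad A_0+\sum_{i=1}^L\bar g_iA_i=0.$$
\end{lem}

\begin{proof}
Write $A_i(z)=\sum_{l\ge0}\alpha_{i,l}z^l$ and $u_l=\alpha_{0,l}+\sum_{i=1}^L\alpha_{i,l}g_i$. Then $\sum_l\|u_l\|_\infty<\infty$, and $\sum_lu_l(z)z^l=0$ a.e. Suppose that some $u_l$ is nonzero, and take the least such $l$. Then
$$|u_l(z)|\le|z|\sum_{l'>l}\|u_{l'}\|_\infty\quad\text{for a.e. }z\in[-1,1],$$
so $u_l(\varepsilon_j\,\cdot)\rightharpoonup0$. But $u_l(\varepsilon_j\,\cdot)\rightharpoonup u_l$ by hypothesis, a contradiction. Hence all $u_l$ vanish. So do the numbers $\E[u_l(\xi)]$, which are the Taylor coefficients of $A_0+\sum_i\bar g_iA_i$.
\end{proof}

\begin{thm}\label{thm:Rigid}
A function $g\in\mathcal B$ is constant in each of the following cases:
\begin{itemize}
\item[(1)] the rule $(g,\ldots,g)$ is exact;
\item[(2)] there are $g_1=g,g_2,\ldots,g_L\in\mathcal B$ such that $(g_i(\cdot+s\sqrt{k_i}))_{i\le L}$ is exact for all $s\in\R$;
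\item[(3)] there are distinct $a_1,\ldots,a_L>0$ such that $(g(\lambda a_i\,\cdot))_{i\le L}$ is exact for all $\lambda>0$.
\end{itemize}
\end{thm}

\begin{proof}
(1) Suppose first that $\{g=0\}$ has positive measure. Then (\ref{eq:Fun}) gives $Q_{L+1}(z)=1$ for some $z$. The kernel of $P_{\rho_L}$ is strictly positive, so $(1-g)Q_L=1$ a.e., and $g=0$.

Now suppose that $g>0$ a.e. The variables $Y_i=1-g(Z_i)$ are identically distributed, and their moments $\nu_l=\E[Y_1^l]$ tend to $0$. For nonnegative numbers,
\begin{equation}\label{eq:AMGM}
y_1\cdots y_r\le(y_1^r+\cdots+y_r^r)/r,
\end{equation}
with equality only if they are all equal. So a product of $r$ of the $Y_i$, with repetitions allowed, has expectation at most $\nu_r$. In particular,
$$\Delta=\nu_{L+1}-\E[Y_1\cdots Y_{L+1}]\ge0.$$
For $M\ge2$, use the bounded test function $h=\sum_{l=0}^{M-1}(1-g)^l$. As $gh=1-(1-g)^M$, exactness gives
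\begin{align*}
\sum_{l=0}^{M-1}\nu_l=\E[h(Z_T)]&=\sum_{i=1}^L\E\left[Y_1\cdots Y_{i-1}(1-Y_i^M)\right]+\sum_{l=0}^{M-1}\E\left[Y_1\cdots Y_LY_{L+1}^l\right]\\
&\le\sum_{i=1}^L\nu_{i-1}+\sum_{l=0}^{M-1}\nu_{L+l}-\Delta.
\end{align*}
Thus $\Delta\le\nu_M+\cdots+\nu_{M+L-1}$, and letting $M\to\infty$ gives $\Delta=0$. By the equality case of (\ref{eq:AMGM}), $g(Z_1)=g(Z_2)$ almost surely. Since $(Z_1,Z_2)$ has a positive density on $\R^2$, $g$ is constant.

(2) Let $Q_i$ belong to the unshifted rule. We have $\rho_i\sqrt{k_{i+1}}=\sqrt{k_i}$, so induction in (\ref{eq:Q}) shows that the functions for the shifted rule are $Q_i(\cdot+s\sqrt{k_i})$. Convolving (\ref{eq:Fun}) with $\phi$ therefore gives
$$\sum_{i=1}^{L+1}F_i(z+s\sqrt{k_i})=1\quad\text{for all }z,s\in\R,$$
where $F_i=(g_iQ_i)*\phi$ is smooth and bounded. We solve this equation as in the proof of the Darmois--Skitovich theorem (see \cite{KLR73}). Applying $\prod_{i=2}^{L+1}(\partial_s-\sqrt{k_i}\,\partial_z)$ removes every term but the first, and gives $F_1^{(L)}=0$. So $F_1=g*\phi$ is a bounded polynomial. Hence it is constant, and so is $g$.

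(3) Consider the rule $g_i=g(a_i\,\cdot)$, $i\le L$. By Lemma \ref{lem:Recur}, it satisfies the hypothesis of Lemma \ref{lem:Separate}. We may assume that $g$ is not the constant $1$, so that $\bar g_i<1$ for all $i\le L$. The plan is to run (\ref{eq:Fun}) backwards in time, and to apply Lemma \ref{lem:Separate} whenever one of its terms reaches an interim analysis.

Define entire functions $S_t$, for $0<t\le k_{L+1}$, by
$$S_t=1\quad\text{if }t\le k_1,\qquad S_t=P_{\sqrt{k_j/t}}\left[(1-g_j)Q_j\right]\quad\text{if }k_j<t\le k_{j+1}.$$
Then $S_{k_i}=Q_i$. List the distinct ratios $k_j/k_i$, $1\le j\le i\le L+1$, as
$$1=\theta_0>\theta_1>\cdots>\theta_r=k_1/k_{L+1}.$$
We claim that for each $l<r$ there are real numbers $w_1,\ldots,w_{L+1}$, depending on $l$, with
\begin{equation}\label{eq:Peel}
\sum_{i=1}^{L+1}w_iS_{\theta_lk_i}=1\quad\text{and}\quad w_{L+1}>0.
\end{equation}
For $l=0$, apply Lemma \ref{lem:Separate} to (\ref{eq:Fun}). This gives (\ref{eq:Peel}) with $w_i=\bar g_i$ for $i\le L$ and $w_{L+1}=1$.

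Assume (\ref{eq:Peel}) for some $l<r$, and put
$$\widetilde S_i=\begin{cases}(1-g_j)S_{\theta_{l+1}k_i}&\text{if }\theta_{l+1}k_i=k_j\text{ for some }j\le L,\\ S_{\theta_{l+1}k_i}&\text{otherwise.}\end{cases}$$
No $k_j$ lies strictly between $\theta_{l+1}k_i$ and $\theta_lk_i$. So the definition of $S_t$ and the semigroup property give $S_{\theta_lk_i}=P_\rho\widetilde S_i$, with the same $\rho=\sqrt{\theta_{l+1}/\theta_l}$ for every $i$. Since $P_\rho$ is injective and $P_\rho1=1$,
\begin{equation}\label{eq:Peeled}
\sum_{i=1}^{L+1}w_i\widetilde S_i=1\quad\text{a.e.}
\end{equation}
By Lemma \ref{lem:Separate}, each factor $1-g_j$ in (\ref{eq:Peeled}) may be replaced by the positive number $1-\bar g_j$. This gives (\ref{eq:Peel}) for $l+1$, and proves the claim.

Finally, consider (\ref{eq:Peeled}) for $l=r-1$. We have $\theta_rk_i<k_1$ for $i\le L$, and $\theta_rk_{L+1}=k_1$. The equation thus reads
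$$w_1+\cdots+w_L+w_{L+1}(1-g_1)=1\quad\text{a.e.}$$
As $w_{L+1}>0$, the function $g_1$ is constant, and so is $g$.
\end{proof}

We show next that these three cases account for all values of $\gamma$ and $\mu$.

\section{The main result}\label{sec:Main}

Let $\mathcal H\subset\mathcal B$ be the set of subsequential weak-$*$ limits of $(\Psi_m)_m$, and let $\mathcal G\subset\mathcal B^L$ be that of $(\g_n)_n$. Every component of a rule in $\mathcal G$ belongs to $\mathcal H$. Although $\mu$ and $\sigma$ are fixed, varying $n$ produces whole families of limits.

\begin{lem}\label{lem:Limits}
We have $p_{m+1}-p_m\to0$ and $v_{m+1}-v_m\to0$. Moreover, let $g\in\mathcal H$.
\begin{itemize}
\item[(1)] If $(\gamma,\mu)=(1/2,0)$, then $g=\psi(\sigma\,\cdot)$ and $(g,\ldots,g)\in\mathcal G$.
\item[(2)] If $\mu(1-\gamma)\ne0$, there are $g_1=g,g_2,\ldots,g_L\in\mathcal B$ with $(g_i(\cdot+s\sqrt{k_i}))_{i\le L}\in\mathcal G$ for all $s\in\R$.
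\item[(3)] If $\mu(1-\gamma)=0$ and $\gamma\ne1/2$, then $(g(\lambda a_i\,\cdot))_{i\le L}\in\mathcal G$ for all $\lambda>0$, where $a_i=(k_i/k_1)^{\frac12-\gamma}$.
\end{itemize}
\end{lem}

\begin{proof}
For all $m$ and $m'$,
\begin{equation}\label{eq:Affine}
\Psi_{m'}(z)=\Psi_m(az+b),\qquad a=\left(\frac{m'}m\right)^{\frac12-\gamma},\qquad b=\frac{\mu\sqrt m}{\sigma}\left(\left(\frac{m'}m\right)^{1-\gamma}-1\right).
\end{equation}
If $m\to\infty$ with $m'-m$ bounded, then $(a,b)\to(1,0)$, so $d_{TV}(a\xi+b,\xi)\to0$. This gives the first assertion. Part (1) is immediate.

Affine substitutions act continuously on $L^1(\R)$. Hence, if along some sequence $\Psi_m\rightharpoonup f$ and $(a,b)\to(a_0,b_0)$ with $a_0>0$, then $\Psi_{m'}\rightharpoonup f(a_0\cdot+b_0)$. In particular, rounding $m$ to a multiple of $k_1$ does not change the limit. By compactness, there are therefore $n_j\to\infty$ with $\g_{n_j}\rightharpoonup(g_1,\ldots,g_L)$ and $g_1=g$.

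In case (2), let $t\in\R$ and $n_j'=\lfloor n_j+t\sqrt{n_j}\rfloor$. For $m=k_in_j$ and $m'=k_in_j'$, we have $(a,b)\to(1,s\sqrt{k_i})$ with $s=t\mu(1-\gamma)/\sigma$. So $\g_{n_j'}$ converges to the shifted rule, and $s$ can be any real number.

In case (3), $b=0$ in (\ref{eq:Affine}). Let $t>0$ and $n_j'=\lfloor tn_j\rfloor$. For $m=k_1n_j$ and $m'=k_in_j'$, we have $a\to\lambda a_i$ with $\lambda=t^{\frac12-\gamma}$. So $\g_{n_j'}\rightharpoonup(g(\lambda a_i\,\cdot))_{i\le L}$, and $\lambda$ can be any positive number.
\end{proof}

\begin{lem}\label{lem:Flat}
The map $\psi$ is flat if and only if every element of $\mathcal H$ is constant.
\end{lem}

\begin{proof}
This is clear if $(\gamma,\mu)=(1/2,0)$. Otherwise, by compactness, flatness means that
\begin{equation}\label{eq:TwoMoments}
\E[\xi g(\xi)]=\E[(\xi^2-1)g(\xi)]=0\quad\text{for all }g\in\mathcal H.
\end{equation}
Constants satisfy these equations. Conversely, assume (\ref{eq:TwoMoments}) and take $g\in\mathcal H$.

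In case (2) of Lemma \ref{lem:Limits}, all translates of $g$ are in $\mathcal H$. So $(g*\phi)'(b)=\E[\xi g(\xi+b)]=0$ for all $b$, and $g$ is constant.

In case (3), $g(\lambda\,\cdot)\in\mathcal H$ for all $\lambda>0$. Hence $\E[\xi g(\lambda\xi)]=0$ and
$$\lambda\frac{d}{d\lambda}\E[g(\lambda\xi)]=\E[(\xi^2-1)g(\lambda\xi)]=0.$$
With $c=\E[g(\xi)]$, it follows that for all $t>0$,
$$\int_0^\infty x\,(g(x)-g(-x))\,e^{-tx^2}dx=\int_0^\infty(g(x)+g(-x)-2c)\,e^{-tx^2}dx=0.$$
Uniqueness of the Laplace transform gives $g=c$.
\end{proof}

For the total variation criterion, put
$$\pi_{n,i}=\prod_{j<i}(1-p_{k_jn})\quad(1\le i\le L+1),\qquad D_n=\sum_{i=1}^L\pi_{n,i}\left(\Psi_{k_in}(\xi)-p_{k_in}\right).$$

\begin{thm}\label{thm:Main}
In the setting of section \ref{sec:Intro}, the following statements hold.
\begin{itemize}
\item[(A)] Assume that (P) holds or that $\psi$ has bounded variation. Then $W_n$ converges weakly to $N(0,1)$ if and only if $\psi$ is flat.
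\item[(B)] We have $d_{TV}(W_n,\xi)\to0$ if and only if (P) holds, $\psi$ is flat, and $\E|D_n|\to0$. More precisely, if (P) holds and $\psi$ is flat, then
\begin{equation}\label{eq:TV}
d_{TV}(W_n,\xi)=\tfrac12\E|D_n|+o(1).
\end{equation}
\item[(C)] Assume (P). If $v_m\to0$, then $d_{TV}(W_n,\xi)\to0$. The converse holds if $L\le2$, and it holds for every $L$ if $\psi$ takes only the values $0$ and $1$.
\end{itemize}
\end{thm}

\begin{rem}
In each case of the main theorem of \cite{BIM20}, $\Psi_m$ converges almost everywhere to a constant. So $v_m\to0$, and that theorem is contained in the first assertion of (C).
\end{rem}

\begin{rem}
Flatness involves neither $L$ nor the $k_i$. In the situation of (A), asymptotic normality for one schedule of analyses therefore implies it for all schedules. For flat $\psi$, the naive interval $\widehat\mu_{N_n}\pm x\sigma/\sqrt{N_n}$ has limiting coverage $2\Phi(x)-1$ for every $x>0$. If $\psi$ is not flat, some naive one-sided interval fails to have its nominal limiting coverage. By the strong law and Slutsky's lemma, (A) remains true if $\sigma$ in $W_n$ is replaced by the sample standard deviation of $X_1,\ldots,X_{N_n}$.
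\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:Main}]
(A) By Lemmas \ref{lem:Density} and \ref{lem:Transfer} and compactness, $W_n$ converges weakly to $\xi$ if and only if every rule in $\mathcal G$ is exact. If $\psi$ is flat, these rules have constant components by Lemma \ref{lem:Flat}, so they are exact. Conversely, suppose that they are exact. The three cases of Lemma \ref{lem:Limits} are exhaustive, and each gives the hypothesis of the corresponding case of Theorem \ref{thm:Rigid}. So every $g\in\mathcal H$ is constant, and $\psi$ is flat.

(B) If (P) fails, then $W_n$ is concentrated on a Lebesgue null set, and $d_{TV}(W_n,\xi)=1$. In view of (A), it remains to prove (\ref{eq:TV}) when (P) holds and $\psi$ is flat.

Let $Q_{n,i}$ be the functions (\ref{eq:Q}) for $\g_n$. Every subsequence has a further subsequence on which $\g_n$ converges to a tuple of constants $(c_1,\ldots,c_L)$. Along it, $\pi_{n,i}$ tends to $\prod_{j<i}(1-c_j)$, and so does $Q_{n,i}(z)$ for each $z$, by Lemma \ref{lem:Density}. Hence $\E|Q_{n,i}(\xi)-\pi_{n,i}|\to0$ along the full sequence. By telescoping,
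\begin{equation}\label{eq:Telescope}
\sum_{i<j}\pi_{n,i}p_{k_in}=1-\pi_{n,j},\qquad 1\le j\le L+1.
\end{equation}
Taking $j=L+1$, we obtain $\E|R_{\g_n}(\xi)-1-D_n|\to0$. Since
$$d_{TV}(W(\g_n),\xi)=\tfrac12\E|R_{\g_n}(\xi)-1|,$$
Lemma \ref{lem:Transfer} gives (\ref{eq:TV}).

(C) If $v_m\to0$, then $\E|\Psi_m(\xi)-p_m|\to0$. So every element of $\mathcal H$ is constant and $\E|D_n|\to0$, and (B) applies.

Conversely, suppose that $d_{TV}(W_n,\xi)\to0$. By (B) and the bound $|D_n|\le L$, we have $\E[D_n^2]\to0$. Put $v=\limsup_mv_m$. By Lemma \ref{lem:Limits}, also $v=\limsup_nv_{k_1n}$. If $L=1$, then $v_{k_1n}=\E[D_n^2]$, so $v=0$. If $L=2$, the triangle inequality in $L^2$ and the bound $v_m\le p_m$ give
$$\sqrt{v_{k_1n}}\le(1-v_{k_1n})\sqrt{v_{k_2n}}+o(1).$$
Hence $\sqrt v\le(1-v)\sqrt v$, and again $v=0$.

Finally, let $\psi$ be $\{0,1\}$-valued, so that $v_m=p_m(1-p_m)$, and suppose that $v>0$. Pass to a subsequence on which $p_{k_in}\to c_i$ for all $i\le L$, with $0<c_1<1$. Put $c_{L+1}=1$, and let $j\ge2$ be the first index with $c_j=1$. The terms of $D_n$ with $i\ge j$, if there are any, tend to $0$ in $L^1$. Indeed, the variance tends to $0$ for $i=j$, and $\pi_{n,i}\to0$ for $i>j$. On the event $\{\Psi_{k_1n}(\xi)=1\}$, the sum of the other terms is at least $\pi_{n,j}$, by (\ref{eq:Telescope}). Along the subsequence, therefore,
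$$\liminf\E|D_n|\ge c_1\prod_{i<j}(1-c_i)>0,$$
which is a contradiction.
\end{proof}

\begin{cor}\label{cor:BV}
Let $\psi$ have bounded variation. For any law of the outcomes with finite positive variance, $W_n$ converges weakly to $N(0,1)$ if and only if one of the following holds:
\begin{itemize}
\item[-] $\mu(1-\gamma)\ne0$,
\item[-] $\mu(1-\gamma)=0$, $\gamma>1/2$ and $\psi(\mu-)=\psi(\mu+)$,
\item[-] $\mu=0$, $\gamma=1/2$ and $\psi$ is constant almost everywhere,
\item[-] $\mu=0$, $\gamma<1/2$ and $\psi(-\infty)=\psi(\infty)$.
\end{itemize}
Under (P), the convergence then holds in total variation.
\end{cor}

\begin{proof}
If $\mu(1-\gamma)\ne0$, the argument $m^{1-\gamma}(\mu+\sigma z/\sqrt m)$ of $\psi$ eventually has the sign of $\mu$, and its absolute value tends to $0$ or $\infty$. So $\Psi_m$ tends pointwise to a constant. If $\mu(1-\gamma)=0$, then $\Psi_m(z)=\psi(\mu+\sigma m^{\frac12-\gamma}z)$. For $\gamma\ne1/2$, this tends to one of the two indicated limits for $z<0$, and to the other for $z>0$. For $\gamma=1/2$, it does not depend on $m$. Now apply Lemma \ref{lem:Flat} and parts (A) and (C) of Theorem \ref{thm:Main}.
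\end{proof}

The next section shows what can happen outside this class.

\section{Some examples}\label{sec:Ex}

In these examples the outcomes are normal and $\sigma=1$.

\begin{exa}\label{exa:Cancel}
Equation (\ref{eq:Fun}) has nonconstant solutions. Let $L=2$ and write $f_i=g_iQ_i$. By (\ref{eq:Q}),
$$R_\g-1=(f_1-P_{\rho_1\rho_2}f_1)+(f_2-P_{\rho_2}f_2).$$
With $h=\cos$, choose
$$f_1=\tfrac14+\tfrac18(h-P_{\rho_2}h),\qquad f_2=\tfrac14-\tfrac18(h-P_{\rho_1\rho_2}h).$$
Both take values in $[0,1/2]$, so they come from the rule $g_1=f_1$, $g_2=f_2/(1-P_{\rho_1}f_1)$. The Mehler operators commute, and hence $R_\g=1$. Yet $g_1$ is not constant. The necessity in Theorem \ref{thm:Main} thus depends on the use of a single map $\psi$ in (\ref{eq:Rule}).
\end{exa}

\begin{exa}
Let $\gamma=0$, $\mu=1$ and $\psi(x)=(1+\cos(|x|^\alpha))/2$, with $\alpha>0$. This map has no limit at infinity, so the theorem of \cite{BIM20} does not apply. On a bounded interval, for large $m$, the phase of $\Psi_m(z)$ is $(m+\sqrt m\,z)^\alpha$. Its derivative in $z$ is monotone and asymptotic to $\alpha m^{\alpha-1/2}$.

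If $\alpha<1/2$, then $v_m\to0$, and $W_n$ converges to $\xi$ in total variation. If $\alpha=1/2$, the elements of $\mathcal H$ have the form $(1+\cos(\theta+z/2))/2$, so $W_n$ does not converge weakly to $\xi$ for any schedule of analyses. If $\alpha>1/2$, integration by parts gives $\Psi_m\rightharpoonup1/2$ and $v_m\to1/8$. Then $W_n$ converges weakly to $\xi$ for every schedule, but for $L\le2$ it does not converge to $\xi$ in total variation.
\end{exa}

\begin{exa}
The converse in Theorem \ref{thm:Main}(C) fails for randomized rules with $L=3$. Let $\gamma=\mu=0$, $k_i=i$ and $q=2/3$. There is a triangle with sides $1,q,q^2$, and $\log2/\log3$ is irrational. By Kronecker's theorem, there are positive numbers $\omega_j\to\infty$ such that
\begin{equation}\label{eq:Resonance}
1+q\,2^{\ii\omega_j}+q^2\,3^{\ii\omega_j}\to0.
\end{equation}
Put $G(u)=0$ for $u<0$, and
$$G(u)=\sin^2(\pi\sqrt u)\cos(\omega_ju)\quad\text{for }j^2\le u<(j+1)^2,\quad j=0,1,\ldots$$
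Let $\psi(x)=(1+G(\log x^2))/3$ for $x\ne0$, and $\psi(0)=1/3$. Then
$$\Psi_m(z)=\tfrac13+\tfrac13G(\log m+\log z^2),\qquad z\ne0.$$
The derivative of the amplitude $\sin^2(\pi\sqrt u)$ tends to $0$, and $\omega_j\to\infty$. So integration by parts gives $G(u+\cdot)\rightharpoonup0$ as $u\to\infty$. Hence $\Psi_m\rightharpoonup1/3$, the map $\psi$ is flat, and $\pi_{n,i}\to q^{i-1}$. Furthermore,
$$G(u)+qG(u+\log2)+q^2G(u+\log3)\to0\quad\text{as }u\to\infty.$$
Indeed, if $[u,u+\log3]$ contains a perfect square, all three amplitudes are $o(1)$. Otherwise the three terms have the same frequency and their amplitudes differ by $o(1)$, so (\ref{eq:Resonance}) applies.

It follows that $D_n\to0$ almost surely, and $d_{TV}(W_n,\xi)\to0$ by Theorem \ref{thm:Main}(B). However, along $m=\lfloor\exp((j+1/2)^2)\rfloor$ the amplitude tends to $1$ for each $z\ne0$, and the Riemann--Lebesgue lemma gives $v_m\to1/18$. For this $\psi$, convergence in total variation fails with one or two interim analyses, and holds with three equally spaced ones.
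\end{exa}

\section{Rates of convergence}\label{sec:Rates}

In this section the outcomes are normal and $\psi$ takes only the values $0$ and $1$. Put
$$\delta_n=\min\left\{\PP[N_n\ne k_1n],\,\PP[N_n\ne k_{L+1}n]\right\},\qquad\rho=\max_{i\le L}\rho_i<1.$$
We use Nelson's hypercontractive inequality \cite{N73} in the following form. If $\eta$ and $\eta'$ are jointly normal, each with law $N(0,1)$, and their correlation lies in $[0,\rho]$, then $\E[f(\eta)h(\eta')]\le\|f(\eta)\|_{1+\rho}\|h(\eta')\|_{1+\rho}$. For $f,h\in\mathcal B$, this gives
\begin{equation}\label{eq:Hyper}
\E[f(\eta)h(\eta')]\le\left(\E[f(\xi)]\,\E[h(\xi)]\right)^{1/(1+\rho)}.
\end{equation}
The upper bound in the next theorem is elementary, and an asymptotic version for one Pocock analysis is in \cite{B16}. The lower bound shows that it is sharp.

\begin{thm}\label{thm:Rate}
For every $n$,
$$\delta_n-L\delta_n^{2/(1+\rho)}\le d_{TV}(W_n,\xi)\le\delta_n.$$
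Moreover, $d_{TV}(W_n,\xi)\to0$ if and only if $\delta_n\to0$, and then $d_{TV}(W_n,\xi)=(1+o(1))\delta_n$.
\end{thm}

\begin{proof}
We work with $Z_T=W(\g_n)$ and write $\g_n=(g_1,\ldots,g_L)$. The upper bound holds because $Z_T=Z_i$ on $\{T=i\}$, and each $Z_i$ is standard normal.

Suppose that $\delta_n=\PP[T\ne1]$, and put $A=\{g_1=0\}$. Then $\PP[\xi\in A]=\delta_n$. The event $\{Z_T\in A\}$ requires $T\ge2$, and hence $Z_1\in A$. By (\ref{eq:Hyper}),
$$\PP[Z_T\in A]\le\sum_{i=2}^{L+1}\PP[Z_1\in A,\,Z_i\in A]\le L\delta_n^{2/(1+\rho)},$$
which gives the lower bound.

Suppose instead that $\delta_n=\PP[T\le L]$, and put $A=\bigcup_{i\le L}\{g_i=1\}$. Since $g_i(Z_i)=1$ implies $T\le i$, we have $\PP[\xi\in A]\le L\delta_n$. Since $Z_T\in A$ on $\{T\le L\}$,
$$\PP[Z_T\in A]-\PP[Z_{L+1}\in A]=\delta_n-\PP[T\le L,\,Z_{L+1}\in A].$$
By the Markov property, the last probability is $\E[f(Z_L)1_A(Z_{L+1})]$, where $f(Z_L)=\PP[T\le L\mid Z_L]$ has mean $\delta_n$. By (\ref{eq:Hyper}), it is at most $L\delta_n^{2/(1+\rho)}$. This gives the lower bound again.

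If $d_{TV}(W_n,\xi)\to0$, then $p_m(1-p_m)\to0$ by Theorem \ref{thm:Main}(C). As $p_{m+1}-p_m\to0$, either $p_m\to0$ or $p_m\to1$. In both cases,
$$\delta_n\le\min\Big\{1-p_{k_1n},\,\sum_{i\le L}p_{k_in}\Big\}\to0.$$
The remaining assertions follow from the two bounds, because $2/(1+\rho)>1$.
\end{proof}

\begin{cor}
Let $\psi$ be given by (\ref{eq:Threshold}). Asymptotic normality fails if $(\gamma,\mu)=(1/2,0)$, and if $\gamma=1$ and $|\mu|=C$. In all other cases,
$$d_{TV}(W_n,\xi)\sim\min\{p_{k_1n},1-p_{k_1n}\},$$
where
$$p_m=\Phi\left(\frac{\mu m-Cm^\gamma}{\sigma\sqrt m}\right)+\Phi\left(\frac{-\mu m-Cm^\gamma}{\sigma\sqrt m}\right).$$
In particular, if $\mu=0$ and $\gamma<1/2$, then
\begin{equation}\label{eq:Slow}
d_{TV}(W_n,\xi)\sim2d_K(W_n,\xi)\sim\sqrt{\frac2\pi}\,\frac C\sigma\,(k_1n)^{\gamma-\frac12}.
\end{equation}
\end{cor}

\begin{proof}
The two failures follow from Corollary \ref{cor:BV}. If $\gamma<1/2$, or $\gamma<1$ and $\mu\ne0$, or $\gamma=1$ and $|\mu|>C$, then $p_m\to1$, and $\delta_n=1-p_{k_1n}$ for large $n$. In the remaining cases, $\gamma>1/2$ and $-\log p_m\sim cm^{2\gamma-1}$ for some $c>0$. Then $p_{k_in}=o(p_{k_1n})$ for $i\ge2$, so $\delta_n\sim p_{k_1n}$. Theorem \ref{thm:Rate} gives the assertions about $d_{TV}$.

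If $\mu=0$, then $W_n$ is symmetric. So $2d_K(W_n,\xi)$ is the supremum of $|\PP[W_n\in A]-\PP[\xi\in A]|$ over symmetric intervals $A$. For $\gamma<1/2$ and large $n$, the set $A=\{g_1=0\}$ used in the proof of the lower bound is such an interval. This gives (\ref{eq:Slow}).
\end{proof}

In the simulations of \cite{BIM20}, the case $\mu=0$, $\gamma<1/2$ stood out for its slow convergence. The corollary explains this. The rate there is exactly $n^{\gamma-1/2}$, while in every other convergent case it is faster than any power of $n$. For $\mu=\gamma=0$, $C=2$, $\sigma=k_1=1$ and $n=50,100,500$, the leading term $\delta_n/2$ of the Kolmogorov distance equals $0.111$, $0.079$ and $0.036$. The empirical values in the appendix of the arXiv version of \cite{BIM20}, each based on $1000$ trials, are $0.111$, $0.073$ and $0.050$.

\section{Concluding remarks}\label{sec:Con}

For the model of \cite{BIM20}, Theorem \ref{thm:Main} characterizes asymptotic normality for every Borel map $\psi$, every shape parameter, every mean and every schedule of analyses. Weak convergence is governed by flatness alone. Convergence in total variation also detects fast oscillations of $\psi$, and can depend on the schedule. For nonrandomized rules and normal outcomes, it holds exactly when the trial ends with probability tending to one at its first analysis, or with probability tending to one at its maximal length. The distance to normality is then asymptotically the probability that the trial ends elsewhere.

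Three questions lie outside these results. We have kept $L$ fixed. For weak convergence with outcomes that violate (P), we have treated only maps of bounded variation. Finally, flatness is sufficient but not necessary for the validity of symmetric two-sided intervals alone, as the example with $L=1$, $\mu=0$ and $\psi=1_{]0,\infty[}$ in \cite{BM16} shows.

\end{document}
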